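# On the Speed Limit of SVGD and Other RBF-Kernel Flows via Complex Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how fast a distribution can be moved to its target by steps taken in the reproducing kernel Hilbert space of the RBF kernel. This class of methods contains discrete-time, infinite-particle Stein variational gradient descent (SVGD). In one dimension, the optimal rate in Kullback–Leibler (KL) divergence after $t$ steps is
$$\exp\big(-\Theta(\log t/\log\log t)\big),$$
which is slower than every power of $t$. The rate holds instance by instance: for every Gaussian initialization other than the target, and for every target in a class containing Gaussians, equal-variance Gaussian mixtures and logistic regression posteriors. The lower bound already holds in a metric of weak convergence, and it extends to rotationally symmetric problems in every dimension. In particular, no stable stepsize schedule takes SVGD from $\mathcal N(0,\sigma^2I)$ to $\mathcal N(0,I)$ at a polynomial rate unless $\sigma=1$. The obstruction is a complex critical point created by the first step. As a consequence, the KL convergence theorem of Fujisawa & Futami (2025) does not hold.

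## 1 Introduction

Many samplers for an unnormalized distribution push a simple initial law through a sequence of small deterministic maps. *Stein variational gradient descent* (SVGD; Liu & Wang, 2016) chooses each map by steepest descent of the Kullback–Leibler (KL) divergence in a reproducing kernel Hilbert space (RKHS). Its standard configuration is the RBF kernel with a Gaussian initialization.

Most of the theory concerns the kernel Stein discrepancy (KSD). Following the asymptotic analyses of Liu (2017) and Lu et al. (2019), Korba et al. (2020) and Salim et al. (2022) proved an $\mathcal O(1/t)$ bound for the time-averaged squared KSD with infinitely many particles. Liu et al. (2026) recently weakened the assumptions. The KSD of the RBF kernel is a very weak criterion, however (Gorham & Mackey, 2017), and one would like a rate in KL divergence itself.

Such rates are known for other kernels. Convergence is exponential for bilinear kernels and Gaussian laws (Liu et al., 2023), and for suitably weighted singular kernels (Carrillo et al., 2024). It is polynomial near equilibrium for Riesz kernels on the torus (Chizat et al., 2026). For smooth kernels, Duncan et al. (2023) showed that the natural log-Sobolev-type inequality fails. Fujisawa & Futami (2025) proposed to bypass that inequality by viewing SVGD as an *approximate gradient flow* (AGF). They stated the bound
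$$\mathrm{KL}(\mu_T|\pi)\le\prod_{t<T}(1-c_0\gamma_t)\,\mathrm{KL}(\mu_0|\pi)\tag{1}$$
for stepsizes $\gamma_t=\mathcal O(t^{-2/3})$, with a problem-dependent constant $c_0>0$.

The failure of a uniform inequality does not tell us what happens on a given problem. The usual explanation for slow convergence, that the RBF kernel barely damps high frequencies (see Chizat et al., 2026), even suggests that smooth problems are easy. Frequency $\xi$ is damped after time roughly $e^{c\xi^2}$, and the difference of two Gaussians has amplitude roughly $e^{-c'\xi^2}$ there. This heuristic predicts a power law.

In this study, we show that the prediction is wrong, and that no other choice of descent direction in the RKHS repairs it. We continue the update maps to the complex plane. Fast convergence on the real line forces the composition of all late steps to be injective on very large discs. This is incompatible with the critical point that the first step necessarily has. Quantifying the argument gives the rate in the abstract, and a commutator construction shows that this rate is attained.

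## 2 Preliminaries

We write $I$ for the identity, $J$ for the Jacobian and $\#$ for the pushforward. Let $D_R=\{z\in\mathbb C:|z|\le R\}$ and $\Sigma_r=\{z\in\mathbb C:|\mathrm{Im}\,z|<r\}$. For $t\ge16$, set
$$\psi(t)=\frac{\log t}{\log\log t}.$$
This function is increasing, and $e^{-C\psi(t)}=t^{-o(1)}$. Positive constants $c,C$ may change from line to line.

### 2.1 Target distribution and convergence criteria

The target is a probability density $\pi=e^{-V}$ on $\mathbb R^d$.

**Assumption 1.** *$V\in C^2(\mathbb R^d)$ has a bounded Hessian.*

The bounded Lipschitz distance $d_{\rm BL}(\mu,\pi)$ is the supremum of $|\int f\,\mathrm d(\mu-\pi)|$ over $1$-Lipschitz $f$ with $|f|\le1$. It metrizes weak convergence, and
$$d_{\rm BL}(\mu,\pi)\le\min\big\{W_1(\mu,\pi),\sqrt{2\,\mathrm{KL}(\mu|\pi)}\big\}.\tag{2}$$

### 2.2 The RBF kernel and Stein variational gradient descent

Let $k_h(x,y)=\exp(-\|x-y\|^2/h)$, and let $\mathcal H_h$ be its RKHS of vector fields. The scalar RKHS has the orthonormal basis $\sqrt{(2/h)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\|x\|^2/h}$ (Steinwart et al., 2006). By Cauchy–Schwarz, each $w\in\mathcal H_h$ therefore extends to an entire map with
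$$\|w(z)\|\le\|w\|_{\mathcal H_h}\exp(2\|\mathrm{Im}\,z\|^2/h).\tag{3}$$
On $\mathbb R^d$, $w$ vanishes at infinity.

Infinite-particle SVGD is the recursion $\mu_{t+1}=(I+w_t)\#\mu_t$, where
$$w_t=-\gamma_t\int\big[k_{h_t}(\cdot,y)\nabla V(y)-\nabla_yk_{h_t}(\cdot,y)\big]\,\mathrm d\mu_t(y).$$
Here $\|w_t\|_{\mathcal H_{h_t}}^2=\gamma_t^2I_{\rm stein}(\mu_t|\pi)$, where $I_{\rm stein}$ is the squared KSD.

We recall the descent lemma of Salim et al. (2022, Theorem 3.2 and its proof). Suppose that Assumption 1 holds, $\pi$ satisfies a log-Sobolev inequality (LSI), $\mathrm{KL}(\mu_0|\pi)<\infty$ and $\inf_th_t>0$. Then there is $\bar\gamma>0$ such that, if all $\gamma_t\le\bar\gamma$, the quantities $I_{\rm stein}(\mu_t|\pi)$ are bounded, $\|Jw_t\|_{\rm op}\le1/2$, and
$$\mathrm{KL}(\mu_{t+1}|\pi)\le\mathrm{KL}(\mu_t|\pi)-\tfrac12\gamma_tI_{\rm stein}(\mu_t|\pi).\tag{4}$$
Their argument treats one step at a time, so the stepsize and bandwidth may vary.

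## 3 RBF flows

### 3.1 Definition and a confinement lemma

We keep only the following features of SVGD.

**Definition 1.** *An RBF flow is a sequence $\mu_{t+1}=\phi_t\#\mu_t$, with $\phi_t=I+w_t$, such that:*

1. *$w_t\in\mathcal H_{h_t}$ and $\inf_th_t>0$;*
2. *$\|w_t\|_{\mathcal H_{h_t}}\le(t+2)^b$ for some $b\ge0$;*
3. *$J\phi_t(x)$ is invertible for every $x\in\mathbb R^d$.*

We write $\Phi_{s,t}=\phi_{t-1}\circ\cdots\circ\phi_s$, with $\Phi_{s,s}=I$.

Our analytic tool is the two-constants theorem (Ransford, 1995, §4.3). If $f$ is entire, $|f|\le M$ on $D_R$, and $|f|\le\epsilon\le M$ on $[-R,R]$, then
$$|f|\le\epsilon\,(M/\epsilon)^{3\kappa/2}\quad\text{on }D_{\kappa R},\qquad0<\kappa<1.\tag{5}$$
Indeed, in the unit half-disc the harmonic measure of the arc is $\arctan\frac{2\,\mathrm{Im}\,z}{1-|z|^2}$ divided by a right angle, which is at most $3|z|/2$.

The next lemma says that a long composition that stays near the identity on the real line also does so on a disc.

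**Lemma 1.** *Let $0<\epsilon\le1/4$, $n=\lfloor\epsilon^{-1/2}\rfloor$, $K\in\mathbb N$, $R\ge3\cdot4^K$ and $T'-T\le n^K$. Let $\phi_T,\dots,\phi_{T'-1}$ be entire functions with $|\phi_s-I|\le1$ on $D_R$. Suppose that $|\Phi_{s,t}-I|\le\epsilon$ on $[-R,R]$ whenever $T\le s\le t\le T'$. Then all these compositions satisfy $|\Phi_{s,t}-I|\le\sqrt\epsilon$ on $D_{R/(3\cdot4^K)}$.*

*Proof.* Put $R_j=R/4^j$. We claim, for $j\le K$, that every block of at most $n^j$ consecutive steps is within $1$ of $I$ on $D_{R_j}$. This holds for $j=0$.

Given the claim for $j$, Eq. (5) with $\kappa=1/3$ shows that these blocks are within $\sqrt\epsilon$ of $I$ on $D_{R_j/3}$. A block of at most $n^{j+1}$ steps consists of at most $n$ of them. For $j<K$ we have $R_j/4+1\le R_j/3$. Hence an orbit starting in $D_{R_{j+1}}$ stays in $D_{R_j/3}$ and moves by at most $n\sqrt\epsilon\le1$. This proves the claim. One more application of Eq. (5), at $j=K$, gives the lemma. ∎

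### 3.2 Relation to existing approximate gradient flows

Fujisawa & Futami (2025) call a direction $g_{\mu_t}$ an $(\epsilon_t,\delta_t)$-AGF if
$$\Big\langle\nabla\log\frac{\mu_t}\pi,\,g_{\mu_t}\Big\rangle_{L^2(\mu_t)}\ge\epsilon_t\Big\|\nabla\log\frac{\mu_t}\pi\Big\|^2_{L^2(\mu_t)}-\delta_t.$$
That notion describes how well a step is aligned with the Wasserstein gradient. Definition 1 describes only the space in which the step lies. It covers every AGF with directions in $\mathcal H_h$, whatever its $(\epsilon_t,\delta_t)$, as long as the steps are invertible and their norms grow at most polynomially.

Under the same proviso, it covers SVGD, regularized SVGD (He et al., 2022), MMD gradient descent (Arbel et al., 2019), and versions with line search or with momentum in $\mathcal H_h$. The steps may use complete knowledge of $\pi$.

## 4 Application to Stein variational gradient descent

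### 4.1 The optimal rate in KL divergence

**Assumption 2.** *Either $d=1$, or $\mu_0$ and $\pi$ are invariant under all orthogonal maps and every $w_t$ commutes with them.*

**Assumption 3.** *The function $x\mapsto\pi(xe_1)$ extends meromorphically to $\mathbb C$.*

For SVGD, the symmetry of $w_t$ follows from that of $\mu_0$ and $\pi$. Appendix A discusses the assumptions further.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\mu_0\ne\pi$ is a nondegenerate Gaussian. Then every RBF flow satisfies, for infinitely many $t$,*
$$d_{\rm BL}(\mu_t,\pi)>e^{-25(d+1)\psi(t)},\qquad\text{and hence}\qquad\mathrm{KL}(\mu_t|\pi)>\tfrac12e^{-50(d+1)\psi(t)}.$$
*In particular, the error in KL divergence, total variation or $W_1$ is not $\mathcal O(t^{-a})$ for any $a>0$.*

The matching upper bound uses the following condition.

**Assumption 4.** *$d=1$, and $V$ extends holomorphically to a strip $\Sigma_\rho$ on which $V'(z)-z/\sigma^2$ is bounded, for some $\sigma>0$.*

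**Theorem 2.** *Suppose that Assumption 4 holds and that $\mu_0$ is a nondegenerate Gaussian. For every $h>0$, there is an RBF flow with steps $w_t=a_tk_h(\cdot,y_t)$, where $a_t\to0$, such that*
$$\mathrm{KL}(\mu_t|\pi)\le Ce^{-c\psi(t)}\qquad\text{for all }t\ge16.$$

**Corollary 1.** *On $\mathbb R$, let $\pi$ be a Gaussian, a finite equal-variance Gaussian mixture, or a logistic regression posterior with a Gaussian prior. Let $\mu_0\ne\pi$ be a nondegenerate Gaussian. Then*
$$0<\sup_{\text{RBF flows}}\ \liminf_{t\to\infty}\frac{-\log\mathrm{KL}(\mu_t|\pi)}{\log t/\log\log t}\le100.$$

These statements differ in kind from the earlier negative results. Duncan et al. (2023) rule out an inequality that is uniform over distributions. The sharpness example of Chizat et al. (2026) concerns a linearized equation and selects a different oscillatory initial law for each time horizon. Theorem 1 concerns one fixed problem and the full nonlinear iteration. It applies to $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,I)$ with $\sigma$ arbitrarily close to $1$. Thus strong log-concavity, analyticity and a warm start together do not give a polynomial rate.

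**Remark 1.** The barrier disappears if the bandwidth shrinks polylogarithmically at a sufficient rate. The proof of Theorem 1 still works when $h_t\ge(\log t)^{-1/3}$ for large $t$. With $h_t\asymp(\log t)^{-3}$, the construction of Theorem 2 gives a polynomial rate (Appendix C.3).

### 4.2 Complex critical points and commutators

We outline the proofs here and give them in full in Appendices B and C.

Under Assumption 2, the flow reduces to increasing maps of the real line, still denoted by $\phi_t$. An increasing map between two laws close to the target is close to the identity. Lemma 1 transfers this to the complex plane.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that an RBF flow satisfies*
$$d_{\rm BL}(\mu_t,\pi)\le e^{-25(d+1)\psi(t)}\quad\text{for all large }t.\tag{6}$$
*Let $r_T=(\log T)^{1/9}$. For large $T$, the maps $\Phi_{T,t}$ converge uniformly on $D_{r_T}$, as $t\to\infty$, to a map $S_T$. Moreover, $\sup_{D_{r_T}}|S_T-I|\to0$.*

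The scale $\psi$ arises as follows. Lemma 1 needs about $\log T/\log(1/\epsilon)$ rounds, and each divides the radius by $4$. The initial radius is a power of $\log T$, so only $\mathcal O(\log\log T)$ rounds are available.

Now suppose that both laws are Gaussian. The limiting transport map $G$ is then affine, and $S_T\circ\Phi_{0,T}=G$ on a real interval. Analytic continuation gives $\Phi_{0,T}=S_T^{-1}\circ G$ on any fixed disc once $T$ is large, so $\Phi_{0,T}$ has no critical point there. But the first nonzero step has a complex critical point, and by the chain rule every later $\Phi_{0,T}$ has the same one. This is a contradiction.

The argument is modeled on Fatou's proof that an attracting basin of a rational map contains a critical point (see Milnor, 2006, §8). For other targets we add a continuation argument in the manner of Iversen (1914).

For Theorem 2, we use the fact that the Lie bracket of two Gaussian bumps is a Gaussian bump with half the bandwidth. Accuracy $\epsilon$ requires $\mathcal O(\log\log(1/\epsilon))$ halvings, each costing a factor $\mathrm{poly}(1/\epsilon)$ in the number of steps. Generating fine scales by brackets is a standard idea in control theory (Agrachev & Sarychev, 2005). We control the errors by nesting commutators with exact inverses, as in the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006).

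## 5 The Gaussian experiment revisited

With $\gamma_t=c(1+t)^{-2/3}$, Eq. (1) would give $\mathrm{KL}(\mu_t|\pi)\le Ce^{-c't^{1/3}}$, contradicting Theorem 1. Appendix A checks that Gaussian problems meet all the assumptions under which Eq. (1) was stated.

The main experiment of Fujisawa & Futami (2025) goes from $\mathcal N(0,I)$ to $\mathcal N((1,1),I)$, which is not rotationally symmetric. A weaker bound covers this case too.

**Proposition 2.** *Let $\mu_0\ne\pi$ be any two nondegenerate Gaussians on $\mathbb R^d$. Run SVGD with $\inf_th_t>0$, $\gamma_t\le\bar\gamma$ and $\Gamma_t:=\sum_{s<t}\gamma_s\to\infty$. Then $\limsup_t\Gamma_t^a\,\mathrm{KL}(\mu_t|\pi)=\infty$ for every $a>1$. In particular, SVGD is not a $(c_0,0)$-AGF for any $c_0>0$.*

*Proof.* Suppose that $\mathrm{KL}(\mu_t|\pi)\le C\Gamma_t^{-a}$. By Eq. (4) and Cauchy–Schwarz, the steps with $2^j\le\Gamma_t<2^{j+1}$ have total RKHS norm at most $C2^{j(1-a)/2}$. Hence $\sum_t\|w_t\|_{\mathcal H_{h_t}}<\infty$, and $\Phi_{0,t}$ converges uniformly to a map $G$ with $G\#\mu_0=\pi$ and $G-I$ bounded.

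Each $w_t$ vanishes at infinity, so dominated convergence gives $G(x)-x\to0$ as $\|x\|\to\infty$. For every unit vector $u$, every $\eta>0$ and all large $r$, it follows that
$$\mu_0(\langle u,x\rangle>r+\eta)\le\pi(\langle u,x\rangle>r)\le\mu_0(\langle u,x\rangle>r-\eta).$$
The two Gaussian marginals in direction $u$ therefore have the same variance and the same mean. Thus $\mu_0=\pi$, a contradiction.

Finally, the $(c_0,0)$-AGF property, the LSI and Eq. (4) would give exponential decay in $\Gamma_t$. ∎

## 6 Limitation & Conclusion

We identified the optimal rate of RBF flows on standard one-dimensional problems, and showed that SVGD has no polynomial rate between distinct centered isotropic Gaussians in any dimension. The cause is the function space of the steps, so tuning the stepsize or preconditioning within that space cannot remove it.

Theorem 1 is asymptotic. It holds at infinitely many times along one infinite run, and we have no estimate of the first such time. It does not address continuous time, or schedules retuned for each horizon. Without symmetry in $d\ge2$, we prove only Proposition 2.

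The flow in Theorem 2 uses the exact transport map and need not decrease the KL divergence at each step. It shows that the lower bound is sharp for the class, but SVGD itself may be slower. We do not decide whether SVGD with the RBF kernel always converges in KL divergence.

## A Discussion regarding the assumptions

**Targets in Corollary 1.** Gaussian mixtures have entire densities, and logistic posteriors have meromorphic ones, so Assumption 3 holds. In each case of the corollary, $V(z)-z^2/(2\sigma^2)$ is a finite sum of terms $\pm\log\sum_ic_ie^{m_iz}$ with $c_i>0$ and $m_i\in\mathbb R$. On a narrow strip, each summand $c_ie^{m_iz}$ has real part at least half its modulus. The logarithms are therefore holomorphic with bounded derivatives. This gives Assumption 4, and Cauchy's estimate gives Assumption 1.

**Median bandwidth.** Suppose that $h_t$ is a fixed multiple of the squared median distance between two independent draws from $\mu_t$. Under Eq. (6), $h_t$ has a positive limit. Theorem 1 therefore covers this rule without a separate lower bound on $h_t$.

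**The assumptions behind Eq. (1).** A Gaussian target and a fixed RBF kernel satisfy Assumptions 1–5 of Fujisawa & Futami (2025). Their Assumption 6 asks that each eigenvalue $\lambda_i(\mu_t)$ of the kernel integral operator be bounded above and away from zero, uniformly in $t$. (A positive lower bound uniform in $i$ is impossible, since the trace is finite.)

This also holds. The $\lambda_i(\mu)$ are the eigenvalues of $C_\mu=\int k_h(\cdot,x)\otimes k_h(\cdot,x)\,\mathrm d\mu(x)$, and
$$\|C_\mu-C_\nu\|_{\rm HS}^2=\iint k_h^2\,\mathrm d(\mu-\nu)\,\mathrm d(\mu-\nu).$$
Thus $\lambda_i$ is weakly continuous. It is positive whenever $\mu$ has a density, because a nonzero analytic function cannot vanish $\mu$-almost everywhere. By Eq. (4), the iterates remain in the weakly compact set $\{\mathrm{KL}(\cdot|\pi)\le\mathrm{KL}(\mu_0|\pi)\}$, on which $\lambda_i$ has a positive minimum.

The gap in their proof follows their Eq. (67). The spectral tail of $\nabla\log(\mu_t/\pi)$ tends to zero for each fixed $t$, but the argument needs this uniformly in $t$, relative to the total norm.

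## B Proof of Theorem 1

We assume Eq. (6) and derive a contradiction. The KL bound then follows from Eq. (2).

### B.1 Reduction to the line

If $d=1$, put $\nu_t=\mu_t$ and $\nu=\pi$. If $d\ge2$, let $\nu_t$ and $\nu$ be the laws of $\pm\|X\|$, with an independent uniform sign, for $X\sim\mu_t$ and $X\sim\pi$. Testing with $\frac12(f(\|x\|)+f(-\|x\|))$ gives $d_{\rm BL}(\nu_t,\nu)\le d_{\rm BL}(\mu_t,\pi)$.

For $d\ge2$, symmetry gives $w_t(xu)=\tilde w_t(x)u$ for unit vectors $u$, where $\tilde w_t$ is odd, entire and satisfies the bound in Eq. (3). We drop the tilde.

In all cases $\phi_t'$ has no real zero and $w_t$ is bounded on $\mathbb R$. Hence $\phi_t$ is an increasing diffeomorphism of $\mathbb R$, and $\nu_{t+1}=\phi_t\#\nu_t$. The densities of $\nu$ and $\nu_0$ are
$$p(x)=c_dx^{d-1}\pi(xe_1),\qquad q(x)=c_dx^{d-1}\mu_0(xe_1),$$
on $\mathbb R$ if $d=1$ and on $(0,\infty)$ otherwise. The function $p$ is meromorphic. The function $q$ is entire and has no zero outside the origin.

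### B.2 Proof of Proposition 1

Let $T$ be large, and set
$$\epsilon=e^{-24\psi(T)},\qquad\ell=(\log T)^{1/3},\qquad R=(\log T)^{1/4}.$$

*Confinement on the line.* We claim that $|\Phi_{s,t}(x)-x|\le\epsilon$ for $T\le s\le t\le2T$ and $|x|\le\ell$. Put $\eta=\epsilon/3$. If $\Phi_{s,t}(x)>x+3\eta$, then $\nu_s(-\infty,x]\ge\nu_t(-\infty,x+3\eta]$. Testing with ramps of width $\eta$ gives
$$\nu[x+\eta,x+2\eta]\le2\eta^{-1}e^{-25(d+1)\psi(T)}.$$
By Assumption 1, the left side is at least $c\eta^de^{-C\ell^2}$. Since $\ell^2=o(\psi(T))$, this is impossible for large $T$. The case $\Phi_{s,t}(x)<x-3\eta$ is symmetric.

*Single steps.* For $T\le s<2T$, Eq. (3) gives $|w_s|\le T^{b+3}$ on $D_\ell$, while $|w_s|\le\epsilon$ on $[-\ell,\ell]$. Eq. (5) with $\kappa=(\log T)^{-1/12}$ yields
$$|w_s|\le\epsilon\exp\big(C(\log T)^{11/12}\big)\le1\quad\text{on }D_R.$$

*One dyadic block.* Apply Lemma 1 with $T'=2T$ and $K=\lceil(\log\log T)/11\rceil$. We have $\log n\ge11\psi(T)$, so $n^K\ge T$. Also $4^K\le4(\log T)^{0.13}$, so $R/(3\cdot4^K)\ge r_T+1$. Therefore
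$$|\Phi_{s,t}-I|\le e^{-12\psi(T)}\quad\text{on }D_{r_T+1},\qquad T\le s\le t\le2T.$$

*All later blocks.* Since $\psi(t)\ge\sqrt{\log t}$ for large $t$,
$$\delta_T:=\sum_{j\ge0}e^{-12\psi(2^jT)}\longrightarrow0.$$
Apply the preceding bound to $[T,2T]$, $[2T,4T]$, and so on. An orbit starting in $D_{r_T}$ stays within $\delta_T\le1$ of its starting point, and these orbits are uniformly Cauchy. Thus $S_T$ exists and $|S_T-I|\le\delta_T$. ∎

### B.3 Continuation of the limit map

Fix $\rho>0$. For large $T$, Cauchy's estimate gives $|S_T'-1|<1/2$ on $D_{\rho+1}$, so $S_T$ is injective there. By Rouché's theorem it has a holomorphic inverse $S_T^{-1}:D_\rho\to D_{\rho+1}$, and $|S_T^{-1}-I|\le\delta_T$.

Consider the open set of points near which $\Phi_{0,t}$ converges uniformly, and let $G$ be the holomorphic limit. This set contains every point with a bounded orbit, because some $\Phi_{0,T}$ maps a neighborhood of such a point into $D_{r_T}$.

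For real $x$, the weak convergence $\nu_t\to\nu$ shows that $\Phi_{0,t}(x)$ converges to the value at $x$ of the increasing transport map from $\nu_0$ to $\nu$. So the set contains $\mathbb R$. Let $\Omega$ be its component containing $\mathbb R$. The change of variables formula on $(0,\infty)$ and the identity theorem give
$$p(G)\,G'=q\quad\text{on }\Omega.\tag{7}$$

**Lemma 2.** *Let $g$ be holomorphic on a connected open set $W$. If $g=G$ on a nonempty open subset of $W\cap\Omega$, then $W\subset\Omega$ and $g=G$ on $W$.*

*Proof.* Take a closed disc $B$ in that subset, and a connected open $W'\supset B$ with compact closure in $W$. Choose $\rho>\sup_{W'}|g|$. For large $T$, we have $\Phi_{0,T}(B)\subset D_{\rho+1}$ and $S_T\circ\Phi_{0,T}=g$ on $B$. Hence $\Phi_{0,T}=S_T^{-1}\circ g$ on $B$. Since $\Phi_{0,T}$ is entire, the identity extends to $W'$. Thus $\Phi_{0,T}\to g$ uniformly on $W'$, and such sets exhaust $W$. ∎

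**Lemma 3.** *$\Omega$ is dense in $\mathbb C$.*

*Proof.* Suppose not. Since $\mathbb C\setminus\{0\}$ is connected, $\overline\Omega$ has a boundary point $z_1\ne0$. A primitive $Q$ of $q$ is a local coordinate at $z_1$. Normalize $Q$ to vanish at a point outside $\overline\Omega$ very close to $z_1$. We obtain $\rho>0$ and an open set $B$, mapped biholomorphically by $Q$ onto $\{|\zeta|<3\rho\}$, such that
$$0<\inf_{\Omega\cap B}|Q|<\rho.$$

Let $Z$ be the discrete set of zeros and poles of $p$. For $w\notin Z$, define
$$m(w)=\min\Big\{\rho,\ \inf\{|Q(z)|:z\in\Omega\cap B,\ G(z)=w\}\Big\},$$
with $\inf\emptyset=\infty$. This function is bounded away from zero. It is smaller than $\rho$ somewhere, since $G$ is an open map.

Take a small open disc $N\subset\mathbb C\setminus Z$ on which a primitive $P$ of $p$ is injective and $\operatorname{diam}P(N)<\rho$. Let
$$\mathcal C=\{Q(z)-P(G(z)):z\in\Omega\cap B,\ |Q(z)|<\rho,\ G(z)\in N\}.$$
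Suppose that $a\in\mathcal C$ comes from the point $z_0$. The function $g=P^{-1}\circ(Q-a)$ is holomorphic on the connected set $W=(Q|_B)^{-1}(P(N)+a)$. By Eq. (7), it equals $G$ near $z_0$. Lemma 2 gives $W\subset\Omega$ and $G=g$ on $W$. Every $w\in N$ therefore has a preimage $z\in\Omega\cap B$ with $Q(z)=P(w)+a$. Consequently,
$$m(w)=\min\Big\{\rho,\ \inf_{a\in\mathcal C}|P(w)+a|\Big\}\qquad(w\in N).\tag{8}$$

So $-\log m$ is continuous and is locally a supremum of harmonic functions. It is thus a bounded subharmonic function on $\mathbb C\setminus Z$. Isolated singularities of such functions are removable, and bounded subharmonic functions on $\mathbb C$ are constant (Ransford, 1995, §3.6). Hence $m$ is a constant in $(0,\rho)$.

By Eq. (8), the distance to $-\mathcal C$ is then a positive constant on the open set $P(N)$. This is impossible, since moving toward a nearest point of the closure of $-\mathcal C$ decreases the distance. ∎

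### B.4 The critical point

Since $\mu_t\to\pi\ne\mu_0$, there is a first index $s$ with $w_s\ne0$. We claim that $\phi_s'$ has a complex zero.

By Eq. (3), $\phi_s'$ is entire of order at most $2$. If it had no zero, Hadamard's theorem would give $\phi_s'=e^H$ for a real polynomial $H$. If $H\not\equiv0$, then $w_s'=e^H-1$ has a nonzero, possibly infinite, limit at $+\infty$, contradicting the boundedness of $w_s$. If $H\equiv0$, then $w_s$ is constant and vanishes at infinity, so $w_s=0$. This proves the claim.

Let $z_*$ be such a zero. It is not real, so $q(z_*)\ne0$. In a suitable local coordinate $u$ centered at $z_*$, we have $\phi_s=\phi_s(z_*)+u^n$ with $n\ge2$. Let $\tau$ multiply $u$ by a primitive $n$-th root of unity. Then $\tau(z_*)=z_*$, $\tau'(z_*)\ne1$, and $\Phi_{0,t}\circ\tau=\Phi_{0,t}$ for every $t>s$.

By Lemma 3, $\Omega\cap\tau^{-1}(\Omega)$ is open and dense near $z_*$. On this set $G\circ\tau=G$, so Eq. (7) gives $q(\tau(z))\tau'(z)=q(z)$. Letting $z\to z_*$ yields
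$$q(z_*)\,(\tau'(z_*)-1)=0,$$
a contradiction. This proves Theorem 1. ∎

## C Proof of Theorem 2

Rescale space so that $h=1$. Put $g_{j,y}(z)=\exp(-2^j(z-y)^2)$, and call $I+ag_{0,y}$, with $a,y\in\mathbb R$, an *elementary step*.

All maps below are real on $\mathbb R$. We write $\|f\|_\rho=\sup_{\Sigma_\rho}|f|$, and a bound on this norm includes holomorphy on $\Sigma_\rho$.

We use two consequences of Taylor's formula and Cauchy's estimate. Let $U_i=I+f_i$ with $\sum_i\|f_i\|_\rho\le S\le\delta/100$. On $\Sigma_{\rho-\delta}$,
$$U_n\circ\cdots\circ U_1=I+\sum_if_i+\mathcal O(S^2/\delta),\tag{9}$$
$$U_2^{-1}\circ U_1^{-1}\circ U_2\circ U_1=I+f_2'f_1-f_1'f_2+\mathcal O(S^3/\delta^2).\tag{10}$$
For Eq. (10), note that $U_2\circ U_1-U_1\circ U_2=f_2'f_1-f_1'f_2+\mathcal O(S^3/\delta^2)$, and that $(U_1\circ U_2)^{-1}$ has derivative $1+\mathcal O(S/\delta)$.

Throughout, $\Lambda$ is sufficiently large, and
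$$\epsilon=e^{-\Lambda},\qquad r=1/\Lambda,\qquad\Lambda^3\le2^K<2\Lambda^3\quad(K\in\mathbb N).$$

### C.1 Narrow bumps from wide bumps

**Lemma 4.** *Let $\eta\le\epsilon^{20}$ be the reciprocal of an integer, let $|s|\le\eta$, and let $y\in\mathbb R$. There is a composition $W$ of at most $(4/\eta)^{2K}$ elementary steps, with coefficients of modulus at most $\eta$, such that*
$$\|W-I-sg_{K,y}\|_{r/4}\le\epsilon^{-10}\eta^2.$$
*Every initial segment $W'$ of this composition satisfies $\|W'-I\|_{r/4}\le\epsilon^{-10}\eta$.*

*Proof.* We first use exact flows. A *letter* is the flow of some $g_{0,y}$ for a time in $[-\eta,\eta]$, and a *word* is a composition of letters. The inverse of a word is a word of the same length. Set
$$\delta=\frac r{2K},\qquad r_j=r-j\delta,\qquad M_j=e^{2^jr^2}=\|g_{j,y}\|_r.$$
For a large absolute constant $C_1$, let $E_0=C_1$ and $E_{j+1}=C_1\delta^{-2}M_j^4E_j$. Since $K=\mathcal O(\log\Lambda)$,
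$$E_K\le C_1(C_1\delta^{-2})^Ke^{8\Lambda}\le\epsilon^{-9}.$$

We show by induction on $j\le K$ that, for all $|s|\le\eta$ and $y$, some word $W$ of at most $(4/\eta)^j$ letters satisfies
$$\|W-I-sg_{j,y}\|_{r_j}\le E_j\eta^2,\qquad\|W'-I\|_{r_j}\le E_j\eta\tag{11}$$
for all its initial segments $W'$. For $j=0$, one letter suffices.

For the inductive step, put $a=2^{-j/2-1}$ and $c_j=2^{j/2+1}e^{-1/2}\ge1$. Direct calculation gives
$$g_{j,y+a}'\,g_{j,y-a}-g_{j,y-a}'\,g_{j,y+a}=c_j\,g_{j+1,y}.$$
Let $U_1$ and $U_2$ be the words for $\eta g_{j,y-a}$ and $(s/c_j)g_{j,y+a}$. Each is within $2M_j\eta$ of $I$. By Eq. (10) and Cauchy's estimate, their commutator is
$$X=I+\eta s\,g_{j+1,y}+\mathcal O(\delta^{-2}M_j^3E_j\eta^3)\quad\text{on }\Sigma_{r_j-\delta/2}.$$
In particular, $X$ is within $2M_j^2\eta^2$ of $I$. Let $W$ consist of $1/\eta$ repetitions of $X$. Eq. (9) gives the first bound in Eq. (11) at level $j+1$.

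An initial segment of $U_i^{-1}$ equals, as a map, $U_i^{-1}$ followed by an initial segment of $U_i$. So an initial segment of $W$ is a power of $X$, followed by at most four of the maps $U_i^{\pm1}$, followed by an initial segment of some $U_i$. It moves points by at most $(2M_j^2+8M_j+E_j)\eta\le E_{j+1}\eta$. This completes the induction.

Finally, replace each letter of the level-$K$ word by $N=(4/\eta)^K$ Euler steps. The error per letter is $\mathcal O(\eta^2/N)$. Let $W_i$ be the exact composition of the first $i$ letters, and let $z_i$ be the corresponding Euler orbit of $z_0\in\Sigma_{r/4}$. By Eq. (11), $W_i$ and $W_i^{-1}$ are $2$-Lipschitz on $\Sigma_{r/3}$. Inductively, the orbit stays in that strip and
$$|W_{i+1}^{-1}(z_{i+1})-W_i^{-1}(z_i)|\le C\eta^2/N.$$
Summing over at most $N$ letters gives $|z_i-W_i(z_0)|\le C\eta^2$. Within a letter, points move by $\mathcal O(\eta)$. Both claims follow. ∎

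### C.2 Tracking an analytic flow

**Lemma 5.** *Fix $C_0$, and let $\Lambda$ be large depending on $C_0$. Let $v_s$, $s\in[0,1]$, be holomorphic on $\Sigma_r$, with*
$$|v_s(z)|\le\epsilon^{-2}e^{-\epsilon^6(\mathrm{Re}\,z)^2},\qquad|v_s'|\le C_0,\qquad|\partial_sv_s|\le\epsilon^{-2}.$$
*Let $\Theta_s$ be its flow and $r'=e^{-C_0}r/8$. There is a composition of at most $\exp(C\Lambda\log\Lambda)$ elementary steps, with coefficients of modulus at most $\epsilon$, that is within $\epsilon$ of $\Theta_1$ on $\Sigma_{r'}$. Each initial segment is within $\epsilon$ of some $\Theta_s$ there.*

*Proof.* We first expand $v_s$ in narrow bumps. Shifting the contour gives
$$|\hat v_s(\xi)|+|\partial_\xi\hat v_s(\xi)|\le\epsilon^{-C}e^{-r|\xi|}.$$
Discarding the frequencies $|\xi|>C\Lambda^2$ therefore changes $v_s$ by at most $\epsilon^3$ on $\Sigma_{r/2}$.

On the remaining frequencies, $\hat g_{K,0}(\xi)=c\,2^{-K/2}e^{-\xi^2/2^{K+2}}\ge\epsilon^C$. Dividing by it, we write the truncated function as $\int a(y)g_{K,y}\,\mathrm dy$. Here $|a|+|a'|\le\epsilon^{-C}$, and one integration by parts gives $|a(y)|\le\epsilon^{-C}/(1+|y|)$. Restrict the integral to $|y|\le\epsilon^{-C'}$ and take a Riemann sum. For an absolute constant $A$, we obtain
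$$\Big\|v_s-\sum_{i=1}^na_ig_{K,y_i}\Big\|_{r/2}\le\epsilon^2,\qquad n,\ |a_i|\le\epsilon^{-A}.$$

Choose reciprocals of integers $\eta\in[\frac12,1]\,\epsilon^{3A+23}$ and $\tau\in[\frac12,1]\,\epsilon^A\eta$. At each time $s=0,\tau,\dots,1-\tau$, concatenate the $n$ compositions from Lemma 4 with amplitudes $\tau a_i$. By Eq. (9), on $\Sigma_{r/5}$ this block equals
$$I+\tau v_s+\mathcal O(\tau\epsilon^2+\epsilon^{-2A-21}\eta^2)=I+\tau v_s+\mathcal O(\tau\epsilon^2).$$
Its initial segments move points by at most $\epsilon^2$. The exact flow from $s$ to $s+\tau$ has the same expansion.

Since $|\mathrm{Im}\,v_s(z)|\le C_0|\mathrm{Im}\,z|$, exact trajectories from $\Sigma_{r'}$ stay in $\Sigma_{r/8}$. The discrete Grönwall inequality bounds the accumulated error by $\mathcal O(\epsilon^2)$, which also keeps the approximate trajectories in $\Sigma_{r/5}$. The number of steps is at most $\tau^{-1}\epsilon^{-A}(4/\eta)^{2K}\le\exp(C\Lambda\log\Lambda)$. ∎

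### C.3 Construction of the flow

*The transport map.* Let $G$ be the increasing map with $G\#\mu_0=\pi$. We claim that $G$ is holomorphic on a strip, and that $G'$ takes values there in a compact convex set $\mathcal A\ni1$ in the open right half-plane.

Let $\bar F(z)=\int_0^\infty e^{-V(z+u)}\mathrm du$. Assumption 4 gives
$$V(z+u)-V(z)=\frac{uz}{\sigma^2}+\frac{u^2}{2\sigma^2}+\mathcal O(u).$$
Hence $\bar F(z)e^{V(z)}=(1+o(1))\sigma^2/z$, uniformly as $\mathrm{Re}\,z\to+\infty$ in the strip. Thus $Y=\sqrt{-2\log\bar F}$ is holomorphic on a half-strip, and $Y'\to1/\sigma$. The same holds for the function $Y_0$ built from $\mu_0$, with its standard deviation $\sigma_0$ in place of $\sigma$.

It follows that $G=Y^{-1}\circ Y_0$ extends to a narrower half-strip, with $G'\to\sigma/\sigma_0$. The left tail is symmetric. On compact real intervals, $G$ is analytic with positive derivative. This proves the claim.

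Fix a compact convex neighborhood $\mathcal A_+$ of $\mathcal A$, and constants $0<\alpha\le1\le\beta$ such that $\mathrm{Re}\,\zeta\ge\alpha$ and $|\zeta|\le\beta$ on $\mathcal A_+$. If $\Psi'\in\mathcal A_+$ on $\Sigma_\rho$, integration along segments gives
$$|\Psi(z)-\Psi(z')|\ge\alpha|z-z'|,\qquad\alpha|\mathrm{Im}\,z|\le|\mathrm{Im}\,\Psi(z)|\le\beta|\mathrm{Im}\,z|.$$
So $\Psi$ is injective and $\Sigma_{\alpha\rho}\subset\Psi(\Sigma_\rho)\subset\Sigma_{\beta\rho}$.

*The stages.* Set $C_0=(2\beta+1)/\alpha$ and $B=16\beta e^{C_0}/\alpha$. Let $\Lambda_j=B^j\Lambda_0$ and $\epsilon_j=e^{-\Lambda_j}$, with $\Lambda_0$ large.

Let $\Phi_j$ be the composition of all steps before stage $j$, with $\Phi_0=I$. We maintain $|\Phi_j(0)-G(0)|\le|G(0)|+1$ and
$$\operatorname{dist}(\Phi_j',\mathcal A)\le\sum_{i<j}\sqrt{\epsilon_i}\quad\text{on }\Sigma_{1/(\alpha\Lambda_j)}.\tag{12}$$

In stage $j$, write $\Lambda=\Lambda_j$, $\epsilon=\epsilon_j$ and $f=G-\Phi_j$. Define
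$$\theta(z)=e^{-\epsilon^4z^2}\Big(f(0)+\int_0^ze^{-\epsilon^2u^2}f'(u)\,\mathrm du\Big),\qquad\Psi_s=\Phi_j+s\theta\quad(0\le s\le1).$$
On the strip in Eq. (12),
$$|\theta(z)|\le C\epsilon^{-1}e^{-\epsilon^4(\mathrm{Re}\,z)^2},\qquad\theta'=\chi f'+\mathcal O(\epsilon),\qquad\chi=e^{-(\epsilon^2+\epsilon^4)(\mathrm{Re}\,z)^2}\in[0,1].$$
Therefore $\Psi_s'=(1-s\chi)\Phi_j'+s\chi G'+\mathcal O(\epsilon)$ lies in $\mathcal A_+$.

The field $v_s=\theta\circ\Psi_s^{-1}$ is defined on $\Sigma_r$, and $\partial_sv_s=-v_s'v_s$. It satisfies the hypotheses of Lemma 5, and its flow is $\Psi_s\circ\Phi_j^{-1}$. Stage $j$ consists of the steps supplied by that lemma.

Every composition $\Phi_{0,t}$ in this stage is then within $\epsilon$ of some $\Psi_s$ on $\Sigma_{r'/\beta}$, and the last is within $\epsilon$ of $\Psi_1$. The derivatives differ by $\mathcal O(\epsilon\Lambda)$ on $\Sigma_{r'/(2\beta)}=\Sigma_{1/(\alpha\Lambda_{j+1})}$. This proves Eq. (12) for $j+1$. The condition at the origin follows from $\Psi_1(0)=G(0)$. The coefficients of the steps are small and tend to zero, so the sequence is an RBF flow.

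*The rate.* On $[-\Lambda_j,\Lambda_j]$, we have $\theta=f+\mathcal O(\epsilon_j\Lambda_j)$ in $C^1$. Hence, in $C^1$ on that interval,
$$\Psi_s-G=(1-s)(\Phi_j-G)+\mathcal O(\epsilon_j\Lambda_j).$$
Apply this at the end of stage $j$ and throughout stage $j+1$. Every $\Phi=\Phi_{0,t}$ in stage $j+1$ is then within $\sqrt{\epsilon_j}$ of $G$ in $C^1[-\Lambda_j,\Lambda_j]$.

By change of variables,
$$\mathrm{KL}(\mu_t|\pi)=\int\big[V(\Phi)-V(G)-\log\Phi'+\log G'\big]\,\mathrm d\mu_0.$$
The integrand is at most $C\sqrt{\epsilon_j}(1+|x|)$ on that interval, and at most $C(1+x^2)$ everywhere. Since $\mu_0$ is Gaussian, $\mathrm{KL}(\mu_t|\pi)\le Ce^{-\Lambda_j/2}$.

The step count in Lemma 5 gives $\log t\le C\Lambda_j\log\Lambda_j$, and hence $\psi(t)\le C\Lambda_j$. This proves Theorem 2. ∎

For Remark 1, replace each composition from Lemma 4 by the single step $I+sg_{K,y}$, whose bandwidth is $2^{-K}\asymp\Lambda^{-3}$. Stage $j$ then has $e^{\Theta(\Lambda_j)}$ steps. The same estimates give $h_t\asymp(\log t)^{-3}$ and $\mathrm{KL}(\mu_t|\pi)\le Ct^{-c}$.
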